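\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ve}{\varepsilon}

\begin{document}

\title{The Exact Trade-off between Efficiency and Genotype Disclosure\\ in One-Round Meta-Analysis of Many Small Studies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Genetic data on multiple cancer subtypes can be combined by integrative analysis, which pools patient records, or by meta-analysis, which uses one summary from each subtype. Summaries are meant to keep the records private, and in fixed dimension they cost no efficiency. We show that in high dimension these two aims conflict, whatever the form or length of the summaries. We consider a growing number of subtypes, each with $n$ patients and $d\gg n$ iid bounded genotypes. At most $s\ll n$ genes have effects, which are small and may differ across subtypes. The outcome model is known, smooth and log-concave. An example is the log-normal AFT (accelerated failure time) model with independent censoring. Efficiency refers to detecting a gene with a common effect, uniformly over the effects of the other genes.

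There are two results. First, if $s\log(d/s)/n$ stays away from zero, then any nearly efficient summaries allow nearly all genotypes to be reconstructed, on average over an explicit distribution of the coefficients. The reconstruction is up to the order of patients, and up to sign if the genotype law is symmetric. It uses the population parameters and unlimited computation, but no other data on any patient. Second, if $s\log(d/s)/n$ stays above an explicit constant, we find the best efficiency at every level of disclosure, for an observer who also knows $p$ genotypes of each patient, $n\ll p\ll d$. With normal errors and no censoring it is $1-h^2+h^2\Delta$, where $h^2$ is the heritability and $\Delta$ is the fraction of genotype variance disclosed. The optimum is attained by releasing complete records for a fraction $\Delta$ of the patients and marginal statistics for the rest.
\end{abstract}

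\section{Introduction}

Studies of cancer prognosis often measure far more genes than they have patients of any one subtype. Since subtypes share susceptibility genes, it is natural to combine them. Liu et al.\ (2013) do so under the heterogeneity model, in which a gene may matter for some subtypes only. They describe survival by an AFT (accelerated failure time) model and select genes with a compound penalty. Their study rests on the premise that integrative analysis, which uses all the raw data at once, can do better than meta-analysis, which treats each subtype separately and then combines the results. The evidence they give is a numerical comparison with one meta-analysis method. This leaves open whether the raw data are really needed, or whether a better summary would serve equally well. The question matters because genotypes often cannot be shared (Wolfson et al.\ 2010).

The existing positive results favor summaries. In fixed dimension, Lin and Zeng (2010) prove that meta-analysis of a common effect is asymptotically as efficient as analysis of individual records. For sparse high-dimensional models, Lee et al.\ (2017) and Battey et al.\ (2018) average debiased Lasso estimates. Cai et al.\ (2022) allow heterogeneity and match the pooled estimator using a vector and a $d\times d$ matrix from each study, with the stated aim of protecting individual data. These guarantees rely on each study fitting its own model well. With $s$ relevant genes among $d$, that calls for a sample size $n$ much larger than $s\log d$. Integrative analysis is meant for studies that are smaller than this.

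The existing negative results on combining studies restrict the summary. It must have few bits (Braverman et al.\ 2016; Barnes et al.\ 2020), or be a single number that is combined smoothly (Szab\'o et al.\ 2023). Such bounds say nothing about a $d\times d$ matrix, which is longer than the data. Work on privacy shows that accurate marginal frequencies can reveal who took part in a study (Homer et al.\ 2008; Dwork et al.\ 2015), and that accurate answers to many prescribed queries can reveal a sensitive variable (Dinur and Nissim 2003; Kasiviswanathan et al.\ 2013). Closest in spirit to the present study, Brown et al.\ (2021) construct prediction tasks in which every accurate learner must memorize much of its training sample. To our knowledge, it has not been determined whether some summary can support a fully efficient meta-analysis of small studies while keeping the genotypes hidden.

We answer this question for iid bounded genotypes, a known smooth log-concave outcome model, many small genetic effects, and a growing number of subtypes that each release one summary. The summaries may be randomized and of any length. Theorem~\ref{thm:rec} assumes that $s\log(d/s)/n$ stays away from zero. It shows that uniformly nearly efficient summaries allow nearly all genotypes to be reconstructed by someone who knows only the population parameters, on average over an explicit distribution of these parameters. Theorem~\ref{thm:front} assumes that the same ratio stays above an explicit constant. It gives the best efficiency at every level of disclosure, for an observer who also knows a small part of each genome. Marginal statistics are optimal when nothing may be disclosed. Beyond that point, no summary gains efficiency at a lower cost in disclosure than handing over patient records.

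The reason is as follows. The efficient score for a gene is the inner product of its genotype vector with a vector of residuals, adjusted for all other genes. Such adjustment is known to increase power (Loh et al.\ 2015). The analyst who receives all summaries can learn the adjustment. A single subtype cannot, and from its point of view the residual vector is spread over all $n$ directions. To deliver the inner products for most possible residuals, it has to deliver the genotypes.

Disclosure here means reconstruction of genotypes by an observer with unlimited computing power. Membership inference, cryptographic protocols and repeated communication are outside the scope of this study.

\section{Meta-Analysis under the Heterogeneity Model}

\subsection{Data and model settings}

There are $M$ subtypes (or cohorts) with $n$ patients each, and $N=nM$. Each of $d$ genes is represented by one standardized genotype. For subtype $m$, let $X^m$ be the $n\times d$ genotype matrix, with rows $x_i^m$ and columns $X_j^m$. Patients are independent. The outcome $Z_i^m$ has conditional density $f(z|\eta_i^m)$ with respect to a fixed measure, where $\eta_i^m=x_i^{m\prime}\beta^m$. Write $\psi(z,\eta)=\partial\log f(z|\eta)/\partial\eta$, and let dots denote further derivatives in $\eta$. Limits are taken as $n\to\infty$.

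Fix $v>0$ and a sequence $\kappa$ with $\kappa\to0$ and $\kappa\sqrt s\to\infty$. Let $\cB$ be the set of $d\times M$ matrices $(\beta^1,\ldots,\beta^M)$ that have at most $s$ nonzero rows and satisfy
\[
\|\beta^m\|_\infty\le\kappa,\qquad \big|\|\beta^m\|^2-v\big|\le\kappa,\qquad m=1,\ldots,M.
\]
Thus every subtype has genetic variance about $v$, spread over many genes. A gene may be associated with any set of subtypes, with different signs and sizes. Three conditions are imposed.

\begin{itemize}
\item[(A1)] The genotypes are iid from a fixed law $\mu$ with bounded support, mean 0 and variance 1.
\item[(A2)] The density $f$ is positive, and $-K\le\dot\psi<0$ and $|\ddot\psi|\le K$ for a constant $K$. The quantities $f$, $\mu$ and $v$ are known.
\item[(A3)] $s\to\infty$, $s=o(n)$, $n=o(d)$ and $s\log d=o(N)$. Genes are tested at level $e^{-\lambda}$, where $\lambda\to\infty$ and $\lambda=o(M)$.
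\end{itemize}

When $\log d=o(M)$, the genome-wide level $0.05/d$ is allowed. For example, $d=n^2$, $s\sim n/\sqrt{\log n}$ and $M\sim(\log n)^2$ satisfy (A3) at this level, as well as the extra conditions in both theorems.

In the AFT model, the log failure time is $T=\eta+\epsilon$, the log censoring time $C$ is independent of $(x,\epsilon)$, and $Z=(\min(T,C),1\{T\le C\})$. The censoring law can be absorbed into the dominating measure. Then $f$ is the error density for an observed death and the error survival function for a censored patient. The smoothness conditions in (A2) hold for normal and logistic errors under any censoring law, including limited follow-up. They also hold for logistic regression.

Let $\xi\sim N(0,v)$, and let $Z$ have density $f(\cdot|\xi)$. Define
\[
\bar\psi(z)=\E[\psi(Z,\xi)|Z=z],\quad w(z)=\Var[\psi(Z,\xi)|Z=z],\quad J=\E\psi(Z,\xi)^2,\quad J_0=\E\bar\psi(Z)^2 .
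\]
Here $J$ is the information per patient about one gene after adjusting for the others, $J_0$ is the information without adjustment, and $J=J_0+\E w(Z)$. Let $I_v=I(\xi;Z)$ be the mutual information in nats.

\subsection{Summaries and their efficiency}

A \emph{summary rule} specifies, for each $n$ and $m$, a Markov kernel that turns $(X^m,Z^m)$ into a summary $W^m$ in a standard Borel space. Subtypes randomize independently. There is no other restriction.

As in Lin and Zeng (2010), the target is an effect common to all subtypes, and the other coefficients are subtype-specific nuisance parameters. A rule \emph{attains efficiency $e$} if, for every $e_1\in(0,e)$ and
\begin{equation}\label{eq:b}
b=\Big(\frac{2\lambda}{e_1NJ}\Big)^{1/2},
\end{equation}
each gene $j$ has a possibly randomized test, based on $W^1,\ldots,W^M$, with two properties. Its rejection probability is at most $\exp(-\lambda)$ for every matrix in $\cB$ whose $j$th row is zero. Its power tends to one, uniformly over $j$ and over matrices in $\cB$ whose $j$th row is $(b,\ldots,b)$.

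\begin{proposition}\label{prop:raw}
Under (A1)--(A3), the raw data $W^m=(X^m,Z^m)$ attain efficiency 1, and no rule attains a higher efficiency.
\end{proposition}

So a rule whose best efficiency is $e$ needs $1/e$ times the total sample size of the best integrative analysis to detect the same effect. All proofs are in the Appendix.

\subsection{Measures of disclosure}

Both measures refer to an observer who knows the coefficients. These describe the population and are what the analysis sets out to learn. Given the coefficients, the summaries of other subtypes say nothing about $X^m$.

The first observer has no data on any patient. It draws a matrix $\tilde X^m$, with rows $\tilde x_k^m$, from the conditional law of $X^m$ given $W^m$. Its \emph{reconstruction error} is
\[
R^m(\beta^m)=\frac1{nd}\,\E\sum_{i=1}^n\ \min_{k\le n}\ \min_{\varsigma}\ \|x_i^m-\varsigma\,\tilde x_k^m\|^2 .
\]
Here $\varsigma=1$, except that $\varsigma=\pm1$ is allowed when $\mu$ is symmetric. For allele counts, a small $R^m$ means that almost every patient is matched by a row of $\tilde X^m$ at almost every gene.

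The second observer also knows all patients' genotypes on a \emph{panel} of $p$ genes, drawn uniformly with replacement. Here $p$ is any fixed sequence with $n=o(p)$ and $p=o(d)$. The fraction of genotype variance that this observer can explain is
\[
\Delta^m(\beta^m)=\frac1{nd}\,\E\big\|\E[X^m\,|\,W^m,\text{panel}]\big\|_F^2 .
\]
The panel alone explains a vanishing fraction. The \emph{disclosure} of a rule is
\[
\limsup_{n\to\infty}\ \sup_{\cB}\ \frac1M\sum_{m=1}^M\Delta^m(\beta^m).
\]

\section{Efficiency and Disclosure}

\subsection{Reconstruction from efficient summaries}

\begin{thm}\label{thm:rec}
Assume (A1)--(A3) and $\liminf s\log(d/s)/n>0$. For every $\ve>0$ there are $\delta>0$ and distributions $\pi_n$ on $\{\beta:(\beta,\ldots,\beta)\in\cB\}$ such that every summary rule attaining efficiency $1-\delta$ satisfies
\[
\limsup_{n\to\infty}\ \E_{\beta\sim\pi_n}\ \frac1M\sum_{m=1}^MR^m(\beta)\le\ve .
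\]
\end{thm}

In this sense, a fully efficient summary is a copy of the raw genotypes. The distributions $\pi_n$ do not depend on the rule. They add a random sparse perturbation of small norm to an arbitrary vector of small effects on at most $s/2$ genes. All subtypes have the same coefficients under $\pi_n$, so the conclusion also holds under the homogeneity model.

The proof uses the fact that $\mu$ is not normal, and this is essential. With normal covariates, normal errors and no censoring, the cross-product matrix of covariates and response is sufficient. Given that matrix, the law of the data is invariant under rotations that mix the patients.

\subsection{An optimal release rule}\label{sec:rule}

For $\Delta\in[0,1]$, define
\begin{equation}\label{eq:front}
\cE(\Delta)=\frac1J\Big(J_0+\max\big\{\E[w(Z)r(Z)]:\ 0\le r\le1,\ \E r(Z)=\Delta\big\}\Big).
\end{equation}
The maximum is attained by a function $r_\Delta$ that equals 1 where $w>c_\Delta$ and 0 where $w<c_\Delta$, for some $c_\Delta\ge0$. Its value is $c_\Delta\Delta+\E(w(Z)-c_\Delta)_+$. The function $\cE$ increases strictly from $J_0/J$ to 1. Each subtype proceeds as follows.

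\begin{enumerate}
\item Mark patient $i$ with probability $r_\Delta(Z_i)$, and release the complete records of the marked patients.
\item For each gene $j$, release the marginal statistic
\[
U_j=\sum_{i\text{ unmarked}}x_{ij}\bar\psi(Z_i)+g_j,
\]
where the $g_j$ are independent $N(0,1)$ variables.
\item Release $\sum_{i\text{ unmarked}}\bar\psi(Z_i)^2$.
\end{enumerate}

The noise in Step 2 is negligible for inference. It prevents the digits of $U_j$ from encoding the genotypes.

\begin{thm}\label{thm:front}
Assume (A1)--(A3), and let $\Delta\in[0,1]$.
\begin{enumerate}
\item[(i)] The rule above has disclosure at most $\Delta$ and attains efficiency $\cE(\Delta)$.
\item[(ii)] If $\liminf s\log(d/s)/n>I_v$, then no summary rule with disclosure at most $\Delta$ attains an efficiency greater than $\cE(\Delta)$.
\end{enumerate}
\end{thm}

The condition in (ii) says that the outcomes of one subtype carry less information than is needed to name the relevant genes. Under this condition, any gain over marginal statistics forces disclosure of a positive fraction of the genotype variance, and full efficiency forces $\Delta=1$. The observer constructed in the proof of (ii) does not need to know the coefficients, only their distribution.

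\subsection{Practical implications}

Consider the AFT model with $N(0,\sigma^2)$ errors, and let $h^2=v/(v+\sigma^2)$. Every observed death has $w=h^2/\sigma^2$. A censored patient has $-\dot\psi<1/\sigma^2$, and inequality (P3) of the Appendix then gives $w<h^2/\sigma^2$. So the records of patients who died are released first, and
\[
\cE(\Delta)=(J_0+\Delta h^2/\sigma^2)/J
\]
for $\Delta$ up to the probability of an observed death. Without censoring, $I_v=-\frac12\log(1-h^2)$ and
\[
\cE(\Delta)=1-h^2+h^2\Delta .
\]
For instance, if $h^2=1/2$, then under the conditions of Theorem~\ref{thm:front}(ii) an efficiency of 90\% requires a disclosure of 80\%.

Theorem~\ref{thm:front}(ii) also limits differential privacy. Suppose that each summary is $\ve$-differentially private with respect to one record. Given the panel and the other records, it carries at most $\ve$ nats about a patient. By Pinsker's inequality, $\Delta^m=O((\ve+p)/d)$. The efficiency is therefore at most $J_0/J$ whenever $\ve=o(d)$.

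\section{Discussion}

Liu et al.\ (2013) argue that raw data are more useful than separate analyses when subtypes are small. In the setting studied here, this holds against every one-round summary that keeps a positive fraction of the genotype variance hidden. Under the condition of Theorem~\ref{thm:front}(ii), formula (\ref{eq:front}) gives the size of the advantage. Releasing aggregate quantities such as cross-product matrices is therefore not in itself a protection.

The restriction to one round matters. In the proof of Theorem~\ref{thm:front}(i), the coefficients are estimated from marginal statistics, and the released records serve only to evaluate sums at these estimates. If the estimates could be sent back, each subtype could evaluate the sums itself.

Several limitations remain. Genotypes are independent, and subtypes have equal sizes and genetic variances. The optimal rule uses the error and censoring laws, although treating them as known only strengthens the two impossibility results. Inequalities (\ref{eq:single1}) and (\ref{eq:single2}) concern the Fisher information of a single summary and do not involve $M$, but their translation into power needs $M\to\infty$. We do not know the trade-off at intermediate efficiencies for an observer with no panel, or what can be reconstructed in polynomial time.

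\section*{References}
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Barnes LP, Han Y, \"Ozg\"ur A. (2020) Lower bounds for learning distributions under communication constraints via Fisher information. J Mach Learn Res. 21(236): 1--30.
\item Battey H, Fan J, Liu H, Lu J, Zhu Z. (2018) Distributed testing and estimation under sparse high dimensional models. Ann Statist. 46: 1352--1382.
\item Brascamp HJ, Lieb EH. (1976) On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. J Funct Anal. 22: 366--389.
\item Braverman M, Garg A, Ma T, Nguyen HL, Woodruff DP. (2016) Communication lower bounds for statistical estimation problems via a distributed data processing inequality. Proc.\ STOC.
\item Brown G, Bun M, Feldman V, Smith A, Talwar K. (2021) When is memorization of irrelevant training data necessary for high-accuracy learning? Proc.\ STOC.
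\item Cai T, Liu M, Xia Y. (2022) Individual data protected integrative regression analysis of high-dimensional heterogeneous data. J Amer Statist Assoc. 117: 2105--2119.
\item Comon P. (1994) Independent component analysis, a new concept? Signal Processing. 36: 287--314.
\item Dinur I, Nissim K. (2003) Revealing information while preserving privacy. Proc.\ PODS.
\item Djellout H, Guillin A, Wu L. (2004) Transportation cost-information inequalities and applications to random dynamical systems and diffusions. Ann Probab. 32: 2702--2732.
\item Dwork C, Smith A, Steinke T, Ullman J, Vadhan S. (2015) Robust traceability from trace amounts. Proc.\ FOCS.
\item Han TS, Verd\'u S. (1993) Approximation theory of output statistics. IEEE Trans Inform Theory. 39: 752--772.
\item Homer N, et al. (2008) Resolving individuals contributing trace amounts of DNA to highly complex mixtures using high-density SNP genotyping microarrays. PLoS Genet. 4: e1000167.
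\item Hou J, Kramer G. (2013) Informational divergence approximations to product distributions. Proc.\ Canadian Workshop on Information Theory.
\item Joseph A, Barron AR. (2012) Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity. IEEE Trans Inform Theory. 58: 2541--2557.
\item Kasiviswanathan SP, Rudelson M, Smith A. (2013) The power of linear reconstruction attacks. Proc.\ SODA.
\item Lee JD, Liu Q, Sun Y, Taylor JE. (2017) Communication-efficient sparse regression. J Mach Learn Res. 18(5): 1--30.
\item Lin DY, Zeng D. (2010) On the relative efficiency of using summary statistics versus individual-level data in meta-analysis. Biometrika. 97: 321--332.
\item Liu J, Huang J, Zhang Y, Lan Q, Rothman N, Zheng T, Ma S. (2013) Integrative analysis of prognosis data on multiple cancer subtypes using penalization. arXiv preprint, April 2013.
\item Loh PR, et al. (2015) Efficient Bayesian mixed-model analysis increases association power in large cohorts. Nat Genet. 47: 284--290.
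\item Montanari A. (2008) Estimating random variables from random sparse observations. Eur Trans Telecommun. 19: 385--403.
\item Otto F, Villani C. (2000) Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. J Funct Anal. 173: 361--400.
\item Raghavendra P, Tan N. (2012) Approximating CSPs with global cardinality constraints using SDP hierarchies. Proc.\ SODA.
\item Reeves G, Xu J, Zadik I. (2019) The all-or-nothing phenomenon in sparse linear regression. arXiv:1903.05046.
\item Szab\'o B, van der Vaart A, Vuursteen L, van Zanten H. (2023) Optimal testing using combined test statistics across independent studies. arXiv:2310.19541.
\item Vershynin R. (2018) High-Dimensional Probability. Cambridge University Press.
\item Wolfson M, et al. (2010) DataSHIELD: resolving a conflict in contemporary bioscience. Int J Epidemiol. 39: 1372--1382.
\end{enumerate}

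\section{Appendix}

\subsection{Notation and preliminary lemmas}

The superscript $m$ is dropped when one subtype is considered. From here on, $C$ denotes constants that depend only on $f$, $\mu$, $v$ and the noise level $\tau$ used below. All $o(1)$ terms are uniform over the coefficients and over the kernel that produces $W$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_*$ is the trace norm. The quadratic Wasserstein distance is $\mathcal W_2$. Four published results are used.

\begin{itemize}
\item[(P1)] If $G$ is $k\times l$ with iid entries from $\mu$ and $k\le l$, then each fixed $L^r$ norm of $\|GG'/l-\Id\|$ is $O(\sqrt{k/l})$ (Vershynin 2018, Theorem 4.6.1). We write $\rho=\|XX'/d-\Id\|$, so that $\E\rho^2\to0$.
\item[(P2)] For $d$ iid points in $\mathbb R^n$, the expected supremum over half-spaces of the absolute difference between empirical and true probabilities is $O(\sqrt{n/d})$ (Vershynin 2018, Theorem 8.3.23).
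\item[(P3)] Under a density $e^{-\Phi}$ on the line with $\ddot\Phi>0$, a smooth function $\phi$ satisfies $\Var\,\phi\le\E(\dot\phi^2/\ddot\Phi)$ (Brascamp and Lieb 1976).
\item[(P4)] If $Q$ is the image under an $L$-Lipschitz map of a density $e^{-\Phi}$ on $\mathbb R^k$ with $\nabla^2\Phi\succeq c\,\Id$, $c>0$, then $\mathcal W_2^2(P,Q)\le(2L^2/c)\KL(P\|Q)$ for all $P$ (Otto and Villani 2000; Djellout et al.\ 2004, Lemma 2.1).
\end{itemize}

For random vectors $V$ and $V_*$, the identity $VV'-V_*V_*'=(V-V_*)V'+V_*(V-V_*)'$ gives
\begin{equation}\label{eq:trace}
\|\E VV'-\E V_*V_*'\|_*\le(\E\|V-V_*\|^2)^{1/2}\big\{(\E\|V\|^2)^{1/2}+(\E\|V_*\|^2)^{1/2}\big\}.
\end{equation}

Call a conditional density $q(y|\eta)$ \emph{regular} if it is positive, continuous in $\eta$, and for some $K_1$ satisfies
\begin{equation}\label{eq:reg}
\int q(y|\eta)^{1+\theta}q(y|\tilde\eta)^{-\theta}\le\exp\{K_1\theta(\eta-\tilde\eta)^2\},\qquad 0\le\theta\le1 .
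\end{equation}
By Jensen's inequality, this implies $\KL(q(\cdot|\eta)\|q(\cdot|\tilde\eta))\le K_1(\eta-\tilde\eta)^2$.

\begin{lem}\label{lem:model}
Assume (A1) and (A2).
\begin{enumerate}
\item[(a)] Given $\eta$, $\E e^{\theta\psi(Z,\eta)}\le e^{K\theta^2/2}$ for all real $\theta$. Also, $\KL(f(\cdot|\eta)\|f(\cdot|\tilde\eta))\le K(\eta-\tilde\eta)^2/2$.
\item[(b)] $|\bar\psi(z)|\le C(1+|\psi(z,\eta)|+|\eta|)$ for all $\eta$, $0<w\le K^2v$, and $J_0>0$.
\item[(c)] Let $\tau>0$ and let $g\sim N(0,1)$ be independent of $Z$. The conditional densities of $Z$, of $(Z,\psi(Z,\eta)+\tau g)$ and of $\eta+\tau g$ are regular.
\item[(d)] Let $q$ be regular. Let $\eta=x'\beta$ with $\|\beta\|_\infty\to0$ and $\|\beta\|^2\to u>0$, and let $\xi_u\sim N(0,u)$. Draw $Y$ from $q(\cdot|\eta)$ and $Y_u$ from $q(\cdot|\xi_u)$. Then $\KL(P_Y\|P_{Y_u})\to0$. Moreover, $\phi(Y,\eta)$ converges in law to $\phi(Y_u,\xi_u)$ for every measurable $\phi$ that is continuous in its second argument.
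\end{enumerate}
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:model}]
(a) By (A2),
\begin{equation}\label{eq:taylor}
\theta\psi(z,\eta)-K\theta^2/2\le\log\frac{f(z|\eta+\theta)}{f(z|\eta)}\le\theta\psi(z,\eta).
\end{equation}
Exponentiating the left inequality and integrating gives the first claim. It follows that $\E\psi=0$, and taking expectations in the left inequality gives the second claim.

(b) Given $Z=z$, the density of $\xi$ is $e^{-\Phi}$ with $\ddot\Phi=1/v-\dot\psi>1/v$. Integration by parts gives $\bar\psi(z)=\E[\xi|z]/v$ and, since $\psi$ is decreasing in $\eta$,
\[
v\bar\psi(z)^2\le\E[\xi^2|z]/v=1+\E[\xi\psi(z,\xi)|z]\le1+v\bar\psi(z)\psi(z,0).
\]
Hence $|\bar\psi(z)|\le v^{-1/2}+|\psi(z,0)|\le v^{-1/2}+|\psi(z,\eta)|+K|\eta|$. By (P3), $w\le K^2v$ and $\Var(\xi|z)<v$. The latter shows that $\E[\xi|Z]$ is not constant, so $J_0>0$. Strict monotonicity of $\psi$ gives $w>0$.

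(c) For $Z$, (\ref{eq:taylor}) and (a) give (\ref{eq:reg}) with $K_1=K$. For two normal densities with variance $\tau^2$ whose means differ by $a$, the integral in (\ref{eq:reg}) is $\exp\{\theta(1+\theta)a^2/(2\tau^2)\}$. The other two cases follow, because $\psi$ is $K$-Lipschitz in $\eta$.

(d) By the Lindeberg theorem and convergence of variances, there is a coupling with $\E(\eta-\xi_u)^2\to0$. Joint convexity of relative entropy gives the first claim. By Pinsker's inequality, the coupling extends so that $\Prob(Y\ne Y_u)\to0$. The law of $(Y_u,\xi_u)$ is fixed, so $\phi(Y,\eta)-\phi(Y_u,\xi_u)\to0$ in probability.
\end{proof}

By (A1), (a) and (b), the variables $\eta_i$, $\psi(Z_i,\eta_i)$ and $\bar\psi(Z_i)$ are uniformly subgaussian. Thus (d) also gives convergence of their joint moments to the values under $\xi$.

Let $\Psi\in\mathbb R^n$ have entries $\psi_i=\psi(Z_i,\eta_i)$. The score for gene $j$ is $X_j'\Psi$. By (a), $X_j'\Psi/\sqrt n$ is uniformly subgaussian, and its variance tends to $J$ when $\beta_j=0$. Define
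\[
F(\beta)=\frac1{ndJ}\,\E\big\|\E[X'\Psi|W]\big\|^2,
\]
with expectations under $\beta$. This is the fraction of Fisher information that the summary retains, averaged over genes; compare Barnes et al.\ (2020). Since $s=o(d)$,
\begin{equation}\label{eq:loss}
\E\big\|X'\Psi-\E[X'\Psi|W]\big\|^2=ndJ\{1-F(\beta)+o(1)\}.
\end{equation}
Let $\cB_0$ be the set of vectors $\beta$ with at most $s-1$ nonzero entries, $\|\beta\|^2=v$ and $\|\beta\|_\infty\le\kappa$.

\begin{lem}\label{lem:test}
Under (A1)--(A3), a rule that attains efficiency $e$ satisfies
\[
\liminf_{n\to\infty}\ \inf_{\beta\in\cB_0}\ \frac1M\sum_{m=1}^MF^m(\beta)\ge e .
\]
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Fix $e_1<e$ and take $b$ from (\ref{eq:b}). Then $nb^2=O(\lambda/M)\to0$. Let $\beta\in\cB_0$ and $\beta_j=0$. Let $P_0$ be the law of all summaries when every subtype has coefficients $\beta$, and let $P_1$ be their law when $\beta_j$ is changed to $b$. Both coefficient matrices are in $\cB$ for large $n$. Applying the data processing inequality to the test gives
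\[
\KL(P_1\|P_0)\ge(1-o(1))\lambda-\log2 .
\]

By (\ref{eq:taylor}), the likelihood ratio $L$ of one subtype's raw data satisfies $|\log L-bX_j'\Psi|\le Cnb^2$. Since $X_j'\Psi/\sqrt n$ is subgaussian, $L-1-bX_j'\Psi$ has $L^3$ norm $O(nb^2)$. The likelihood ratio of the summary is $\E[L|W]$. Using $y\log y-y+1\le(y-1)^2/2+|y-1|^3$ for $y\ge0$, and summing over subtypes,
\[
\KL(P_1\|P_0)\le\frac{b^2}2\Big\{\sum_m\E\big(\E[X_j^{m\prime}\Psi^m|W^m]\big)^2+o(N)\Big\}.
\]
So the sum in braces is at least $NJ(e_1-o(1))$. Sum over the genes with $\beta_j=0$, of which there are at least $d-s$, and let $e_1\uparrow e$.
\end{proof}

Take $k$ disjoint blocks of $B$ genes each. A \emph{random block vector} $\gamma$ has the entry $k^{-1/2}$ at one position in each block, chosen independently and uniformly, and is zero elsewhere. Such vectors are the messages in the codes of Joseph and Barron (2012). The next lemma is a soft covering result in the sense of Han and Verd\'u (1993), and its use of Jensen's inequality follows Hou and Kramer (2013). Reeves et al.\ (2019) prove a related result for the Gaussian linear model.

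\begin{lem}\label{lem:cover}
Assume (A1). Let $q$ be regular, $u>0$, $k\to\infty$ and $k=o(n)$. Let $\gamma$ be a random block vector independent of $X$, and draw $Y_1,\ldots,Y_n$ independently from $q(\cdot|\sqrt u\,x_i'\gamma)$. Let $\bar q$ be the density of $Y_u$ in Lemma~\ref{lem:model}(d). If $\liminf(k\log B)/n>I(\xi_u;Y_u)$, then
\[
\E\,\KL(P_{Y|X}\|\bar q^{\otimes n})=o(n).
\]
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
For a set $A$ of blocks, let $x_{iA}$ be patient $i$'s genotypes at the positions chosen in these blocks. Let $q_A(\cdot|x_{iA})$ be the conditional density of $Y_i$ given $x_{iA}$. Put
\[
L_A=\sum_{i=1}^n\ell_{iA},\qquad \ell_{iA}=\log\frac{q_A(Y_i|x_{iA})}{\bar q(Y_i)} .
\]
The density of $Y$ given $X$ is the average of $\prod_iq(Y_i|\sqrt u\,x_i'\tilde\gamma)$ over all $B^k$ block vectors $\tilde\gamma$. Condition on $\gamma$, the $k$ chosen columns and $Y$. The other columns still have iid entries. If $\tilde\gamma$ agrees with $\gamma$ exactly on the blocks in $A$, its term therefore has conditional mean $\prod_iq_A(Y_i|x_{iA})$. The proportion of such $\tilde\gamma$ is at most $B^{-|A|}$. By Jensen's inequality,
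\begin{align*}
\E\,\KL(P_{Y|X}\|\bar q^{\otimes n})&\le\E\log\sum_AB^{-|A|}e^{L_A}\\
&\le k\log2+\E\max_A(L_A-\E L_A)+\max_A(\E L_A-|A|\log B).
\end{align*}
The first term is $o(n)$.

For the second term, note that $\E e^{-\ell_{iA}}=1$. Let $\eta=\sqrt u\,x_i'\gamma$, and take $\xi_u$ independent of $\eta$. Convexity of $y^{1+\theta}$ and $y^{-\theta}$, together with (\ref{eq:reg}), gives
\[
\E e^{\theta\ell_{iA}}\le\E\int q(y|\eta)^{1+\theta}q(y|\xi_u)^{-\theta}\le\E\exp\{K_1\theta(\eta-\xi_u)^2\}=O(1)
\]
for a small fixed $\theta>0$. So the $\ell_{iA}$ are uniformly subexponential. They are iid over $i$. Bernstein's inequality and a union bound over $2^k$ sets show that the second term is $O(\sqrt{nk}+k)=o(n)$.

For the third term, write $\E\ell_{iA}=I(x_{iA};Y_i)+\KL(P_{Y_i}\|\bar q)$. The last quantity is $o(1)$ by Lemma~\ref{lem:model}(d). When $A$ contains all blocks, the same lemma and uniform integrability give $\E\ell_{iA}\to I(\xi_u;Y_u)$. The chosen genotypes are independent and enter $Y_i$ symmetrically. Hence $I(x_{iA};Y_i)$ depends only on $|A|$. Adding a block $l$ increases it by $I(x_{i\{l\}};Y_i,x_{iA})$, which is nondecreasing in $|A|$. It follows that
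\[
I(x_{iA};Y_i)\le\frac{|A|}k\{I(\xi_u;Y_u)+o(1)\}\le\frac{|A|\log B}n
\]
for large $n$. So the third term is $o(n)$.
\end{proof}

The last lemma rests on the cumulant argument of independent component analysis (Comon 1994).

\begin{lem}\label{lem:rigid}
Assume (A1) and $n=o(d)$. For every $\ve_0>0$ there is $\ve_1>0$ with the following property. Let $X$ and $\tilde X$ each be $n\times d$ with iid entries from $\mu$, and let their joint law be arbitrary. With probability $1-o(1)$, every row $x_i$ whose squared distance from the row space of $\tilde X$ is at most $\ve_1d$ satisfies $\min_{k,\varsigma}\|x_i-\varsigma\tilde x_k\|^2\le\ve_0d$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
For $a\in\mathbb R^n$, let $\mu_a$ be the law of $\sum_ka_ky_k$, where the $y_k$ are iid from $\mu$. Call a matrix $X$ typical if $\|XX'/d-\Id\|\le(n/d)^{1/4}$ and, for every $a$, the empirical law of the entries of $X'a$ is within Kolmogorov distance $(n/d)^{1/4}$ of $\mu_a$. By (P1) and (P2), both matrices are typical with probability $1-o(1)$. It suffices to prove the claim for all typical pairs and all large $n$.

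Suppose that no $\ve_1$ works. Then along a subsequence there are typical pairs, rows $x_i$ that violate the conclusion, and vectors $a$ with $\|x_i-\tilde X'a\|^2/d\to0$. Typicality of $X$ shows that $\|x_i\|^2/d\to1$ and that the empirical law of $x_i$ converges to $\mu$. Typicality of $\tilde X$ then shows that $\|a\|\to1$ and that $\mu_a$ converges weakly to $\mu$. The laws $\mu_a$ are uniformly subgaussian, so their cumulants converge too.

As $\mu$ is bounded and not degenerate, it has a nonzero cumulant of some order $l\ge3$. If $\mu$ is not symmetric, take $l$ odd. The $l$th cumulant of $\mu_a$ is $\sum_ka_k^l$ times that of $\mu$. Therefore $\sum_ka_k^l\to1$. Since $|\sum_ka_k^l|\le\|a\|_\infty^{l-2}\|a\|^2$, the vector $a$ is within $o(1)$ of a signed coordinate vector, and the sign is positive when $l$ is odd. Thus $\|x_i-\varsigma\tilde x_k\|^2/d\to0$ for some $k$ and an allowed sign $\varsigma$, which is a contradiction.
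\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:rec}]
Choose $0<\alpha<\liminf s\log(d/s)/n$, and fix $\tau$ with $\frac12\log(1+\tau^{-2})<\alpha/2$. Let $t\in(0,\min(1,v))$ be a constant to be chosen below. Take any $\beta^\circ$ with at most $s/2$ nonzero entries, $\|\beta^\circ\|_\infty\le\kappa$ and $\|\beta^\circ\|^2=v-t$. Outside its support, form $k=\lfloor s/2\rfloor-1$ blocks of size $B=\lfloor(d-s)/k\rfloor$. Let $\pi_n$ be the law of
\[
\beta=\beta^\circ+\sqrt t\,\gamma,
\]
where $\gamma$ is a random block vector. For large $n$, $\beta\in\cB_0$ and $(k\log B)/n\ge\alpha/2$.

Consider one subtype, and put $\bar F=\E_{\pi_n}F(\beta)$. Given $(\gamma,W)$, let $\tilde O=(\tilde X,\tilde Z)$ be a conditionally independent copy of the data $O=(X,Z)$. Then $(\gamma,W,\tilde O)$ has the same law as $(\gamma,W,O)$, and $\tilde X$ is the observer's reconstruction. Let $\Pi$ be the projection onto the orthogonal complement of the row space of $\tilde X$, and put $A=X\Pi X'/d$. Then $0\preceq A\preceq(1+\rho)\Id$, and $dA_{ii}$ is the squared distance from $x_i$ to that row space. We show that the $A_{ii}$ are small on average.

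\emph{Step 1: the two datasets have nearly the same scores.} Define $\tilde\Psi$ from $\tilde O$ and $\beta$. Given $(\gamma,W)$, the vectors $X'\Psi$ and $\tilde X'\tilde\Psi$ are iid. Also, $\Pi\tilde X'\tilde\Psi=0$. By (\ref{eq:loss}),
\begin{equation}\label{eq:s1}
\E\,\Psi'A\Psi\le\frac1d\E\|X'\Psi-\tilde X'\tilde\Psi\|^2=2nJ\{1-\bar F+o(1)\}.
\end{equation}

\emph{Step 2: the two datasets say little about $X\gamma$.} Comparing the law of $Z$ given $(X,\gamma)$ with its law under $\beta^\circ$, Lemma~\ref{lem:model}(a) gives $I(\gamma;O)=I(\gamma;Z|X)\le nKt/2$. As $W$ is generated from $O$, we have $I(\gamma;O,W)=I(\gamma;O)$. By conditional independence,
\[
I(\gamma;\tilde O|O,W)\le I(\gamma,O;\tilde O|W)=I(\gamma;\tilde O|W)\le I(\gamma;\tilde O,W)=I(\gamma;O).
\]
The chain rule now gives $I(\gamma;O,\tilde O)\le nKt$.

Let $\cH=\sigma(O,\tilde O)$, $\zeta=X\gamma$ and $V=\zeta+\tau g$, where $g\sim N(0,\Id)$ is independent of everything else. Let $Q=N(0,(1+\tau^2)\Id)$. Apply Lemma~\ref{lem:cover} with $u=1$ to the density of $\eta+\tau g$. Together with data processing, it gives
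\[
\E\,\KL(P_{V|\cH}\|Q)=\E\,\KL(P_{V|X}\|Q)+I(V;Z,\tilde O|X)\le o(n)+nKt .
\]
Let $\Sigma$ be the covariance matrix of $\zeta$ given $\cH$, so that $V$ has conditional covariance $\Sigma+\tau^2\Id$. Apply (P4), and then (\ref{eq:trace}) to the conditionally centered vectors. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:s2}
\E\|\Sigma-\Id\|_*\le n\{C\sqrt t+o(1)\}.
\end{equation}
Also, $\E\|\Sigma-\Id\|_*^2=O(n^2)$, so $\E\rho\|\Sigma-\Id\|_*=o(n)$.

\emph{Step 3: the row spaces nearly agree.} Let $\Psi^\circ$ have entries $\psi(Z_i,x_i'\beta^\circ)$. Let $D$ be diagonal with entries $D_i=-\dot\psi(Z_i,x_i'\beta^\circ)\in(0,K]$. By (A2),
\[
\Psi=\Psi^\circ-\sqrt t\,D\zeta+\nu,\qquad|\nu_i|\le Kt\zeta_i^2/2 .
\]
The quantities $\Psi^\circ$, $D$ and $A$ are $\cH$-measurable. Hence
\[
t\,\E\,\tr(DAD\Sigma)\le\E(\Psi-\nu)'A(\Psi-\nu)\le2\E\,\Psi'A\Psi+Ct^2n .
\]
Since $\|DAD\|\le K^2(1+\rho)$, (\ref{eq:s1}) and (\ref{eq:s2}) yield
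\[
\frac1n\sum_i\E D_i^2A_{ii}\le\frac{4J(1-\bar F)}t+C\sqrt t+o(1).
\]
For $c>0$, put $\omega(c)=\Prob\{-\dot\psi(Z,\xi)\le2c\}$. By (A2), $\omega(c)\to0$ as $c\to0$. We have $|D_i+\dot\psi(Z_i,\eta_i)|\le K\sqrt t|\zeta_i|$. Thus Lemma~\ref{lem:model}(d) and Chebyshev's inequality give $\Prob(D_i<c)\le\omega(c)+K^2t/c^2+o(1)$. As $A_{ii}\le C$,
\begin{equation}\label{eq:s3}
\frac1n\sum_i\E A_{ii}\le C\omega(c)+\frac{C\sqrt t}{c^2}+\frac{4J(1-\bar F)}{c^2t}+o(1).
\end{equation}

\emph{Step 4: the rows nearly agree.} Take $\ve_1$ from Lemma~\ref{lem:rigid} with $\ve_0=\ve/4$. Squared distances between rows are at most $Cd$. By Markov's inequality,
\[
\E_{\pi_n}R(\beta)\le\frac\ve4+\frac C{n\ve_1}\sum_i\E A_{ii}+o(1).
\]
In (\ref{eq:s3}), choose first $c$ and then $t$ sufficiently small. This gives a constant $C_\ve$ such that, for every kernel,
\begin{equation}\label{eq:single1}
\E_{\pi_n}R(\beta)\le\ve/2+C_\ve\{1-\E_{\pi_n}F(\beta)\}+o(1).
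\end{equation}
Average over subtypes and apply Lemma~\ref{lem:test}. The theorem follows with $\delta=\min\{1/2,\ve/(2C_\ve)\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:front}]
\textbf{(i)} Let $S$ be the set of nonzero rows of the coefficient matrix, and put $J_\Delta=J\cE(\Delta)$. It suffices to argue along an arbitrary sequence of matrices in $\cB$ and genes $j$.

\emph{Step 1: disclosure.} Give the observer, in addition, all outcomes, all marks and the columns in $S$. This can only increase $\Delta^m$. For a gene $j$ outside $S$ and the panel, the only information on the unmarked genotypes is then $U_j$. By the capacity bound for a Gaussian channel, the conditional mutual information between $U_j$ and these genotypes is at most $\frac12\E\log\{1+\sum_i\bar\psi(Z_i)^2\}=O(\log n)$. The genotypes are independent and bounded. By Pinsker's inequality, the expected sum of their squared conditional means is $O(\log n)$. Therefore
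\[
\Delta^m\le\E r_\Delta(Z_i)+O\Big(\frac{\log n}n+\frac{s+p}d\Big)=\Delta+o(1).
\]

\emph{Step 2: estimation of the coefficients.} From the summaries, the analyst can compute
\[
\tilde\beta_l^m=\frac1{nJ_0}\Big\{\sum_{i=1}^nx_{il}^m\bar\psi(Z_i^m)+g_l^m\Big\},\qquad l=1,\ldots,d .
\]
Let $\phi(\eta)=\int\bar\psi(z)f(z|\eta)$. By (\ref{eq:taylor}) and Lemma~\ref{lem:model}, we may differentiate under the integral. This gives $\dot\phi(\eta)=\E[\bar\psi\psi|\eta]$ and $|\ddot\phi(\eta)|\le C(1+|\eta|)$. Expanding $\phi$ in $x_{il}\beta_l$,
\[
\E x_{il}\bar\psi(Z_i)=\beta_l\E\dot\phi(\eta_i)+O(\beta_l^2)=\beta_l\{J_0+o(1)\}.
\]
The variables $\sqrt n(\tilde\beta_l^m-\E\tilde\beta_l^m)$ are uniformly subgaussian. Hence $\E\|\tilde\beta_S^m-\beta_S^m\|^2=o(1)+O(s/n)\to0$, and all moments of $\|\tilde\beta_S^m\|$ are bounded. Let
\[
\hat S=\Big\{l:\ n\sum_m(\tilde\beta_l^m)^2>C_0(M+\log d)\Big\}.
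\]
For a large constant $C_0$, Bernstein's inequality gives $\Prob(\hat S\subset S)\to1$.

To test gene $j$, let $\hat\beta^m$ equal $\tilde\beta^m$ on $\hat S\setminus\{j\}$ and zero elsewhere. Suppose that the $j$th row is $(b,\ldots,b)$. On the event $\hat S\subset S$,
\[
\frac1M\sum_m\|\hat\beta^m-\beta^m\|^2\le b^2+\frac2M\sum_m\|\tilde\beta_S^m-\beta_S^m\|^2+\frac{2C_0s(M+\log d)}N=o_p(1).
\]
On the same event, $\|\hat\beta^m-\beta^m\|\le\|\tilde\beta_S^m\|+\|\beta^m\|$. By (P1), $(\|X_S^m\|^2/n-1)_+\to0$ in every $L^r$. These facts and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:pred}
\sum_m\|X^m(\hat\beta^m-\beta^m)\|^2=o_p(N).
\end{equation}

\emph{Step 3: the test and its level.} Fix $e_1<\cE(\Delta)$, with $b$ as in (\ref{eq:b}). Let $u_i^m=\psi(Z_i^m,x_i^{m\prime}\hat\beta^m)$ for marked patients and $u_i^m=\bar\psi(Z_i^m)$ for the others. The quantities
\[
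T_j=\sum_m\big(X_j^{m\prime}u^m+g_j^m\big),\qquad a_m=b^2(\|u^m\|^2+1)
\]
can be computed from the summaries. By (A1), there is $C_1$ such that $\log\int e^{\theta y}\mu(dy)\le\theta^2/2+C_1|\theta|^3$ for all $\theta$. Reject when
\[
\Lambda_j=bT_j-\sum_m\big(a_m/2+C_1a_m^{3/2}\big)\ge\lambda .
\]
Let $\cF$ be generated by all outcomes and marks, and by the genotypes and noise variables of all genes other than $j$. The vectors $u^m$ are $\cF$-measurable. If the $j$th row is zero, the variables $x_{ij}^m$ and $g_j^m$ are independent of $\cF$. Since $\sum_i|bu_i^m|^3\le a_m^{3/2}$, we get $\E[e^{\Lambda_j}|\cF]\le1$. By Markov's inequality, the level is at most $\exp(-\lambda)$.

\emph{Step 4: power.} Let the $j$th row be $(b,\ldots,b)$, and let $i$ now run over all $N$ patients. Define $u_i^0$ like $u_i$, but with the true coefficients. By Lemma~\ref{lem:model}(d), both $\E(u_i^0)^2$ and $\E u_i^0\psi_i$ converge to
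\[
\E[r_\Delta\psi^2+(1-r_\Delta)\bar\psi^2]=J_0+\E[r_\Delta w]=J_\Delta .
\]
By (\ref{eq:pred}) and (A2), $\sum_i(u_i-u_i^0)^2=o_p(N)$. The law of large numbers then shows that $\sum_iu_i^2$ and $\sum_iu_i\psi_i$ both equal $N\{J_\Delta+o_p(1)\}$. On the event $\hat S\subset S$, the variables $\|u^m\|^2/n$ are dominated by variables with bounded moments. So $\sum_ma_m^{3/2}=O_p(M(nb^2)^{3/2})=o_p(\lambda)$.

Given $\cF$, the $x_{ij}$ are independent, with laws proportional to $f(Z_i|\eta_i^-+by)\mu(dy)$, where $\eta_i^-=\eta_i-bx_{ij}$. Put $\psi_i^-=\psi(Z_i,\eta_i^-)=\psi_i+O(b)$. By (\ref{eq:taylor}), these laws are proportional to $\exp\{by\psi_i^-+O(b^2)\}\mu(dy)$. Expanding when $|b\psi_i^-|\le1$, and using boundedness otherwise,
\[
\E[x_{ij}|\cF]=b\psi_i^-+O\big(b^2\{1+(\psi_i^-)^2\}\big).
\]
Thus $\E[bT_j|\cF]=b^2N\{J_\Delta+o_p(1)\}$, while $\Var(bT_j|\cF)\le C\sum_ma_m=O_p(\lambda)$. It follows that
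\[
\Lambda_j=\tfrac12b^2NJ_\Delta+o_p(\lambda)=\lambda\{\cE(\Delta)/e_1+o_p(1)\}.
\]
The power therefore tends to one.

\medskip
\textbf{(ii)} Choose $I_v<\alpha<\liminf s\log(d/s)/n$. Let $k=s-1$ and $B=\lceil\exp(\alpha n/k)\rceil$. Then $(k\log B)/n\to\alpha$, and $kB\le d$ for large $n$. Let $\beta=\sqrt v\,\gamma$, where $\gamma$ is a random block vector. Then $\beta\in\cB_0$ for large $n$, and $\beta$ has entropy $O(n)$. Consider one subtype. In the rest of the proof, all expectations include the randomness of $\beta$.

\emph{Step 1: the residual vector as seen by the subtype.} Let $\bar\Psi$ have entries $\bar\psi(Z_i)$, and put
\[
\Gamma=\E[\Psi\Psi'|X,Z],\qquad\Gamma_0=\bar\Psi\bar\Psi'+\mathrm{diag}\big(w(Z_1),\ldots,w(Z_n)\big).
\]
Let $V=\Psi+\tau g$, with an independent $g\sim N(0,\Id)$. The regular density of $(Z,\psi(Z,\eta)+\tau g)$ has mutual information at most $I_v+\frac12\log(1+J/\tau^2)$ under the input $\xi$. Fix $\tau$ so large that this is below $\alpha$. Let $Q_z$ be the law of $\psi(z,\xi)+\tau g_1$ when $\xi$ is drawn from its conditional law given $Z=z$. Lemma~\ref{lem:cover} and the chain rule give
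\[
\E\,\KL\Big(P_{V|X,Z}\,\Big\|\,\bigotimes_iQ_{Z_i}\Big)=o(n).
\]
The product measure satisfies the conditions of (P4) with $c=\min(1,1/v)$ and $L^2=K^2+\tau^2$. The second moment matrices of the two measures are $\Gamma+\tau^2\Id$ and $\Gamma_0+\tau^2\Id$. By (\ref{eq:trace}) and the moment bounds above,
\begin{equation}\label{eq:iso}
\E\|\Gamma-\Gamma_0\|_*=o(n),\qquad\E\|\Gamma-\Gamma_0\|_*^2=O(n^2).
\end{equation}

\emph{Step 2: choice of the observer.} We use the conditioning argument of Montanari (2008) and Raghavendra and Tan (2012). Fix $\ve\in(0,1)$, and let $\Psi_\ve$ be $\Psi$ with each entry rounded to a multiple of $\ve$. The entries have bounded second moments, so $\Theta=(\beta,\Psi_\ve)$ has entropy $O(n)$ for fixed $\ve$. Let $\cG_l$ be generated by $W$ and the first $l$ panel genes with their columns. By the chain rule,
\[
\sum_{l=0}^{p-1}\frac1d\sum_{j=1}^dI(X_j;\Theta|\cG_l)=O(n).
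\]
Since $n=o(p)$, some $\cG=\cG_l$ satisfies
\begin{equation}\label{eq:pin}
\frac1d\sum_{j=1}^dI(X_j;\Theta|\cG)=o(1).
\end{equation}
Put $\hat X=\E[X|\cG]$ and $\bar\rho=\E[\rho|\cG]$. Then $\E\bar\rho^2\to0$. By Jensen's inequality,
\begin{equation}\label{eq:xhat}
\hat X\hat X'\preceq\E[XX'|\cG]\preceq d(1+\bar\rho)\Id,\qquad\frac1{nd}\E\|\hat X\|_F^2\le\E\Delta^m(\beta).
\end{equation}

\emph{Step 3: the retained information passes through $\hat X$.} Let $j$ be uniform on $\{1,\ldots,d\}$ and independent of everything else. Put
\[
a=\frac{\E[X_j'\Psi|W,\beta,j]}{\sqrt n},\qquad H=\frac1{nd}\E\|\hat X'\Psi\|^2 .
\]
Then $\E a^2=J\,\E F(\beta)$ and $\E a^4\le C$. Let $a_\ve$ be $a$ clipped to $[-1/\ve,1/\ve]$. By the definition of $a$, the fourth moment bound and $\|X'(\Psi-\Psi_\ve)\|^2\le d(1+\rho)n\ve^2$,
\[
\E a^2\le\frac{\E[a_\ve X_j'\Psi]}{\sqrt n}+C\ve^2\le\frac{\E[a_\ve X_j'\Psi_\ve]}{\sqrt n}+C\ve .
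\]
Let $X_j^*$ be drawn from the law of $X_j$ given $(\cG,j)$, conditionally independently of $\Theta$. By (\ref{eq:pin}) and Pinsker's inequality, the joint laws of $(j,\cG,\Theta,X_j)$ and $(j,\cG,\Theta,X_j^*)$ differ by $o(1)$ in total variation. The variable $a_\ve$ is a bounded function of $(j,\cG,\Theta)$. Both $X_j'\Psi_\ve/\sqrt n$ and $X_j^{*\prime}\Psi_\ve/\sqrt n$ have bounded second moments, by (P1) and (\ref{eq:xhat}). Replacing $X_j$ by $X_j^*$ therefore changes the last expectation in the display by $o(\sqrt n)$. Now integrate out $X_j^*$, and undo the rounding with the help of (\ref{eq:xhat}). This gives
\[
\E a^2\le\frac{\E[a_\ve\hat X_j'\Psi]}{\sqrt n}+C\ve+o(1)\le\tfrac12(\E a^2+H)+C\ve+o(1).
\]
Hence $J\,\E F(\beta)\le H+C\ve+o(1)$.

\emph{Step 4: the bound on $H$.} Given $(X,Z)$, the vector $\beta$ is independent of $W$ and the panel. So $ndH=\E\,\tr(\hat X\hat X'\Gamma)$. By (\ref{eq:iso}) and (\ref{eq:xhat}), replacing $\Gamma$ by $\Gamma_0$ costs $o(nd)$. Let $y_i=\|\hat x_i\|^2/d$, which lies in $[0,1+\bar\rho]$. Then
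\[
H\le\frac1n\E(1+\bar\rho)\|\bar\Psi\|^2+\frac1n\sum_i\E w(Z_i)y_i+o(1).
\]
The first term tends to $J_0$. For the second, use $wy_i\le c_\Delta y_i+(w-c_\Delta)_+(1+\bar\rho)$, together with (\ref{eq:xhat}) and Lemma~\ref{lem:model}(d). As $\ve$ is arbitrary, every kernel satisfies
\begin{equation}\label{eq:single2}
J\,\E F^m(\beta)\le J_0+c_\Delta\E\Delta^m(\beta)+\E(w(Z)-c_\Delta)_+ +o(1).
\end{equation}
Average over subtypes. If the rule has disclosure at most $\Delta$, the average of the right side is at most $J\cE(\Delta)+o(1)$. Lemma~\ref{lem:test} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:raw}]
An analyst with the raw data can simulate the rule of Section~\ref{sec:rule} with $\Delta=1$. By Theorem~\ref{thm:front}(i), this attains efficiency $\cE(1)=1$. By (\ref{eq:loss}), every kernel has $F(\beta)\le1+o(1)$. Lemma~\ref{lem:test} then rules out any higher efficiency.
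\end{proof}

\end{document}
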